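# Forecasting KernelSHAP's Variance: A Cube-Root Threshold Under a Fourth-Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of samples that KernelSHAP needs for a small mean squared error is governed by its total asymptotic variance. Covert and Lee forecast convergence by solving the regression on small batches, and each batch needs at least $d-1$ coalitions in a game with $d$ players. We determine how far this cost can be reduced for games whose regression residual satisfies a fourth-moment condition. Up to polylogarithmic factors, forecasting the total variance within a constant factor takes $d^{1/3}$ game evaluations if they are chosen adaptively, and $d^{1/2}$ if they are chosen in advance. Both rates come with an algorithm and a lower bound. With $d^\alpha$ adaptive evaluations, the best possible factor is $\Theta(\ln d)$ for $0<\alpha<1/3$ and $1+o(1)$ for $\alpha>1/3$. A forecast that uses only KernelSHAP's own samples needs at least $(1-o(1))d$ of them.

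## 1 INTRODUCTION

KernelSHAP [1] estimates Shapley values by fitting a linear model to randomly sampled coalitions. Evaluations are expensive, so a user would like to know in advance how many will be needed. Covert and Lee [2] introduced *convergence forecasting* for this purpose: they estimate the covariance from independent batches and extrapolate at the rate $1/n$. Mayer and Wüthrich [3] later derived the asymptotic covariance and suggested a plug-in estimate. Bayesian and bootstrap approaches have also been proposed [4, 5].

These methods all start from a fitted regression. The known finite-sample guarantees [6, 7] do not remove this step, because they depend on the unknown regression residual. With $d$ players, the regression has no unique solution until $d-1$ coalitions have been evaluated.

We ask how early a reliable forecast can be made. Our target is the trace of the asymptotic covariance, which Covert and Lee use to compare run-times [2, Appendix E.2]. For games that satisfy a fourth-moment condition (Section 3), we prove the following:

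1. With $m$ evaluations, no forecast is accurate within a factor smaller than about $\frac13\ln(d/m^3)$. If the coalitions are chosen in advance, the bound rises to about $\frac13\ln(d/m^2)$.
2. Both exponents are optimal. A factor $1+\delta$ is attainable with $d^{1/3}$ adaptive or $d^{1/2}$ non-adaptive evaluations, up to polylogarithmic factors.
3. Polylogarithmically many adaptive evaluations attain the factor $(\frac13+o(1))\ln d$, and $d^{o(1)}$ evaluations cannot improve the constant $\frac13$.
4. For large $d$, no finite factor is attainable from $d-8\ln d$ of KernelSHAP's own samples.

The results cover KernelSHAP with and without paired sampling. To our knowledge, they give the first sublinear forecasts and the first lower bounds for this problem.

## 2 KERNELSHAP AND ITS VARIANCE

We begin with notation and a formula for the quantity to be forecast.

### 2.1 Cooperative Games

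A game $v$ assigns a real number to each coalition $S\subseteq D=\{1,\dots,d\}$. After evaluating $v(\emptyset)$ and $v(D)$, we can work with

$$u(S)=v(S)-v(\emptyset)-\tfrac{|S|}{d}\big(v(D)-v(\emptyset)\big).$$

This change does not affect KernelSHAP's error, so **we assume throughout that $u(\emptyset)=u(D)=0$.** The *additive* games are then $a^Tz$ with $a\perp\mathbf 1$, where $z\in\{0,1\}^d$ is the indicator vector of $S$.

For $|S|=s$, let $x=z-\frac sd\mathbf 1$ and $\omega_s^2=|x|^2=s(d-s)/d$, where $|\cdot|$ applied to a vector is the Euclidean norm. We write $\mathbb E_s$ for the average over coalitions of size $s$, and sums over $s$ run from $1$ to $d-1$. With $H=\sum_s1/s$ and $P$ the projection onto $\mathbf 1^\perp$,

$$\mathbb E_s[xx^T]=\frac{\omega_s^2}{d-1}P,\qquad \sum_s\omega_s^{-2}=2H,\qquad \sum_s\omega_s^2=\frac{d^2-1}{6}.\tag{1}$$

A coalition is drawn *at level $t$* if it contains each player independently with probability $t$. We denote this expectation by $\mathbb E^t$ and set $w=t(1-t)$. The coordinates of $\chi=(z-t\mathbf 1)/\sqrt w$ are orthonormal under $\mathbb E^t$. Beta integrals give

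$$\|u\|^2:=\frac1{d+1}\sum_s\mathbb E_s[u^2]=\int_0^1\mathbb E^t[u^2]\,dt,\qquad \int_0^1\mathbb E^t[u^2]\frac{dt}{w}=\sum_s\omega_s^{-2}\,\mathbb E_s[u^2].\tag{2}$$

The least squares characterization [8] and Owen's formula [9] express the vector of Shapley values as

$$\phi(u)=\sum_s\omega_s^{-2}\,\mathbb E_s[ux]=\int_0^1\mathbb E^t[u\chi]\frac{dt}{\sqrt w}.\tag{3}$$

The letter $C$ denotes absolute constants, which may change between occurrences.

### 2.2 The Regression Estimator

KernelSHAP draws a size $s$ with probability $1/(2H\omega_s^2)$, and then a uniform coalition of that size. Call this distribution $p$. The estimate $\hat\beta_n$ is the least squares fit of an additive game to $n$ independent draws.

Let $r=u-\phi(u)^Tz$ be the *residual*. Once the sampled vectors span $\mathbf 1^\perp$, the error is $(\sum_ix_ix_i^T)^+\sum_ir(S_i)x_i$. By Eqs. 1 and 3, $\mathbb E_p[xx^T]=P/(2H)$ and $\mathbb E_p[rx]=0$. The central limit theorem therefore gives

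$$\sqrt n\,(\hat\beta_n-\phi)\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=4H^2\,\mathbb E_p[r^2xx^T],$$

which is the result of [3] in different coordinates. Taking traces,

$$\operatorname{Tr}\Sigma=2H(d+1)\,V,\qquad V:=\|r\|^2.$$

In this Gaussian limit, a mean squared error of $\epsilon^2$ requires $n=\operatorname{Tr}\Sigma/\epsilon^2$ samples. Forecasting $n$ is thus the same as estimating $V$.

Paired sampling [2] amounts to running KernelSHAP on the odd part $\frac12\big(u(S)-u(S^c)\big)$. Our algorithms can be applied to that game at twice the cost. Our lower bounds use only odd games, so they hold for both versions.

### 2.3 Distance to Additivity

KernelSHAP's variance weights all coalition sizes equally, but its regression objective does not. The Shapley values therefore need not give the best additive fit in the norm $\|\cdot\|$. Let $\psi(u)\perp\mathbf 1$ be the coefficients of that best fit, and let $W=\|u-\psi(u)^Tz\|^2$. Adding an additive game to $u$ changes neither $V$ nor $W$.

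**Lemma 1.** *Let $\mu(S)=6\omega_{|S|}^2/(d+1)$ and $K_d=\frac{(d+1)H}{3(d-1)}$. Then $\psi(u)=\phi(\mu u)$, and*

$$W=\|u\|^2-\tfrac16|\phi(\mu u)|^2,\qquad V=W+\tfrac16\big|\phi\big((1-\mu)u\big)\big|^2,\qquad W\le V\le K_dW.$$

The proof is in Appendix A. Note that $K_d=(\frac13+o(1))\ln d$. We will see that $W$ is cheap to estimate, and that the cost of forecasting comes from $V-W$.

## 3 THE FORECASTING PROBLEM

Some restriction on the game is needed, because a residual concentrated on a few coalitions cannot be found efficiently. We call a game **$\kappa$-regular** if

$$\int_0^1 w\,\mathbb E^t[r^4]\,dt\le\kappa V^2.\tag{4}$$

Up to absolute constants, this says that $\mathbb E_p|rx|^4\le\kappa\ln d\,\big(\mathbb E_p|rx|^2\big)^2$. If the Shapley values were known, $O(\kappa\ln d)$ of KernelSHAP's samples would therefore estimate $V$ within a constant factor. The condition places no limit on the additive part of the game, which may be far larger than the residual.

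A **forecaster with factor $K$** is a randomized algorithm that evaluates the game on at most $m$ coalitions and returns $\hat V$ such that

$$\Pr\big(V\le\hat V\le KV\big)\ge\tfrac23$$

for every $\kappa$-regular game. It is *non-adaptive* if its choice of coalitions does not depend on the observed values.

## 4 LOWER BOUNDS

We first consider forecasters that reuse KernelSHAP's samples, and then those that choose their own.

### 4.1 Forecasting from KernelSHAP's Samples

**Proposition 2.** *Suppose that a forecaster observes the game only on $m$ independent draws from $p$ and their complements. If $d$ is sufficiently large and $m\le d-8\ln d$, then it has no finite factor, even on $1$-regular games.*

Below this budget, an additive game can explain all the observations of a suitable non-additive game (Appendix B.1). Thus, no different treatment of the same samples can produce a forecast substantially before the regression becomes solvable.

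### 4.2 Forecasting from Chosen Coalitions

**Theorem 3.** *There is an absolute constant $\kappa_0$ such that, for every $\epsilon>0$, the following holds for some $N_0(\epsilon)$. Consider a forecaster with $m\ge1$ evaluations and factor $K$ on $\kappa_0$-regular games. Set $N=d/m^3$, or $N=d/m^2$ if the forecaster is non-adaptive. If $N\ge N_0(\epsilon)$, then*

$$K\ge\big(\tfrac13-\epsilon\big)\ln N.$$

In particular, any constant factor requires $\Omega(d^{1/3})$ evaluations, or $\Omega(d^{1/2})$ without adaptivity. The same bounds apply to estimating all the individual variances $\Sigma_{ii}$ simultaneously, since their sum is the trace.

The proof (Appendix B.2) hides one random linear function in two groups of coalitions: those that are nearly empty or nearly full, and those of intermediate size. If the two copies have opposite signs, their contributions to $\phi$ cancel. If they have the same sign, $V$ is larger by a logarithmic factor. Each group has the same distribution in both cases, and coalitions from different groups are nearly orthogonal. This makes the relative sign hard to determine.

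## 5 FORECASTING ALGORITHMS

We now show that both exponents in Theorem 3 are attained.

**Theorem 4.** *Let $d\ge16$, $\kappa\ge1$ and $0<\delta\le1$. Set $\Pi=(2\kappa\ln d/\delta)^C$ for a sufficiently large absolute constant $C$. On $\kappa$-regular games, there exist:*

*(a) an adaptive forecaster with factor $1+\delta$ and $\Pi d^{1/3}$ evaluations;*

*(b) a non-adaptive forecaster with factor $1+\delta$ and $\Pi d^{1/2}$ evaluations;*

*(c) an adaptive forecaster with factor $(1+\delta)K_d$ and $\Pi$ evaluations.*

*On games that satisfy Eq. 4 with the weight $w$ removed, there also exists:*

*(d) an adaptive forecaster with factor $1+\delta$ and $\Pi$ evaluations.*

Taking $\delta=1/\ln d$ and combining with Theorem 3 gives the optimal adaptive factor for each fixed $\kappa\ge\max(1,\kappa_0)$ as $d\to\infty$:

| Evaluations $m$ | Optimal factor |
|---|---|
| $(\ln d)^{C}\le m\le d^{o(1)}$ | $(\frac13+o(1))\ln d$ |
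| $m=d^\alpha$, fixed $0<\alpha<\frac13$ | $\Theta(\ln d)$ |
| $m=d^\alpha$, fixed $\alpha>\frac13$ | $1+o(1)$ |

The algorithms have two components, which Appendix E combines to prove the theorem.

### 5.1 Removing the Additive Part

We cannot afford to learn the $d$ coefficients of the additive part. Instead, we cancel it separately for each coalition that we evaluate.

**Lemma 5.** *For $d\ge16$, every game $u$ has an associated game $u^\circ$ such that $u-u^\circ$ is additive and $\|u^\circ\|^2\le6W$, with the following property. For $0<\eta<1$, a non-adaptive randomized procedure takes any $S$, makes at most $(2/\eta)^C$ evaluations of $u$, and returns $\tilde u(S)$ with*

$$\int_0^1\mathbb E^t\big[(\tilde u-u^\circ)^2\big]\,dt\le\eta^2W.$$

*The expectation includes the procedure's randomness.*

The procedure (Appendix C) repeatedly uses the fact that an additive game sums to zero over any partition of the players into three coalitions.

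### 5.2 Comparing Coalitions of Different Sizes

By Lemma 1, the main remaining task is to estimate squared norms of Shapley vectors. By Eq. 3, these are integrals of inner products between the linear parts of a game at two levels.

**Lemma 6.** *Let $0<\eta\le1/10$, $0<\tau\le\eta^{10}$ and $t,t'\in[\tau,1-\tau]$. Let $F$ and $F'$ be functions of a coalition with values in $[-1,1]$, which may use fresh randomness on each call. Define $b=\mathbb E^t[F\chi]$ and $b'=\mathbb E^{t'}[F'\chi]$. Then $b^Tb'$ can be estimated with root mean squared error at most $C\eta$, using either $C(\tau\eta^2)^{-1/3}$ adaptive calls or $C\sqrt d/\eta^2$ non-adaptive calls.*

The adaptive estimator (Appendix D) selects $k$ coalitions at the level nearer to $0$ or $1$, favoring those on which $F$ is large. It then merges parts of all of them into each of $k$ coalitions at the other level.

For $\tau\approx1/d$, each selected coalition shifts the mean of $F'$ by about $b^Tb'/\sqrt d$, and the $k$ shifts add up. The second stage has noise of order $1/\sqrt k$. Balancing $k/\sqrt d$ against $1/\sqrt k$ gives $k=d^{1/3}$.

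## 6 DISCUSSION

For regular games, KernelSHAP's total variance can be forecast long before its regression can be solved. This requires evaluating coalitions chosen for the purpose. The optimal cost is $d^{1/2}$ without adaptivity and $d^{1/3}$ with it, up to polylogarithmic factors.

The closest earlier results estimate the quality of a linear model without fitting it. Kong and Valiant [10] do so from $O(\sqrt d)$ samples with isotropic covariates, with error measured against the total variance of the response. The non-adaptive part of Lemma 6 uses the same inner product method. Under a single product distribution, Matulef et al. [11] and Saunshi et al. [12] obtain dimension-free additive estimates from correlated pairs of queries, and Karchmer et al. [13] apply these to verify data attributions. Our problem asks for a multiplicative estimate and involves many levels at once. Theorem 3 shows that it has no dimension-free solution. Lemma 5 draws on self-correction in linearity testing [14] and on the standard diagonalization of conditional expectations by polynomials [15].

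Our results have several limitations. They concern the asymptotic mean squared error, and our algorithms do not address the stopping rule in [2] that divides the largest standard deviation by the range of the estimates. The hard games take much larger values on extreme coalitions than on central ones, and Theorem 4(d) shows that a heavy-tailed residual of this kind is necessary for a polynomial lower bound. Finally, we have not optimized the overhead $\Pi$ or tested the algorithms experimentally.

## A DISTANCE TO ADDITIVITY PROOF

For $a\perp\mathbf 1$, we have $a^Tz=a^Tx$, so Eq. 1 gives $\|a^Tz\|^2=|a|^2/6$. The inner product of $u$ with $a^Tz$ is $\frac1{d+1}a^T\sum_s\mathbb E_s[ux]$. Hence

$$\psi(u)=\frac6{d+1}\sum_s\mathbb E_s[ux]=\phi(\mu u).$$

The formulas for $W$ and $V$ follow from the Pythagorean theorem.

Eq. 1 also gives $|\mathbb E_s[ux]|^2\le\omega_s^2\,\mathbb E_s[u^2]/(d-1)$. By Cauchy–Schwarz,

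$$\frac{|\phi(u)-\psi(u)|^2}{6}\le\frac{d+1}{6(d-1)}\sum_s\Big(\frac1{\omega_s}-\frac{6\omega_s}{d+1}\Big)^2\|u\|^2=(K_d-1)\|u\|^2,$$

because the sum equals $2H-6(d-1)/(d+1)$. Applying this to $u-\psi(u)^Tz$ shows that $V\le K_dW$. ∎

## B LOWER BOUND PROOFS

### B.1 Proposition 2 Proof

Let $u_0(S)$ equal $1$ for $d/4\le|S|<d/2$, equal $-1$ for $d/2<|S|\le3d/4$, and vanish otherwise. This game is odd and has $\phi(u_0)=0$. For large $d$, it has $\|u_0\|^2\ge1/4$ and is therefore $1$-regular.

Let $\mathcal E$ be the event that every draw with $u_0\ne0$ lies outside the span of $\mathbf 1$ and the other $m-1$ draws. We bound its probability by Odlyzko's argument [16]. A vector in a fixed subspace of dimension at most $m$ is determined by $m$ fixed coordinates. A coalition at level $t\in[1/4,3/4]$ thus lies in that subspace with probability at most $(3/4)^{d-m}$. At level $s/d$, the size $s$ has probability at least $1/(d+1)$. Consequently,

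$$\Pr(\mathcal E^c)\le m(d+1)(3/4)^{d-m}=o(1).$$

On $\mathcal E$, some additive game agrees with $u_0$ on all the draws, and hence on their complements.

Given $K\ge1$, compare the games $u_0+a^Tz$ and $2Ku_0+a^Tz$, where $a\sim\mathcal N(0,\sigma^2P)$. Both are $1$-regular, and their values of $V$ differ by the factor $4K^2>K$. For fixed draws in $\mathcal E$, the two observation laws differ by a fixed translation of $a$, so their total variation distance tends to zero as $\sigma\to\infty$. A forecaster with factor $K$ would require an overall distance of at least $1/3$, which is a contradiction. ∎

### B.2 Theorem 3 Proof

All limits are as $N\to\infty$, uniformly in $d$ and $m$. Note that $d\ge N$.

**Construction.** Set $\gamma=\ln N$, $R=\sqrt N/\gamma^3$ and $\ell=2\ln R=(1-o(1))\ln N$. Define two disjoint sets of sizes,

$$A=\{s:\min(s,d-s)\le R\},\qquad B=\{s:\min(s,d-s)\ge d/R\}.$$

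Since $\omega_s^{-2}=\frac1s+\frac1{d-s}$, both $\ell_A=\sum_{s\in A}\omega_s^{-2}$ and $\ell_B=\sum_{s\in B}\omega_s^{-2}$ equal $\ell+O(1)$. For each choice of sign, let

$$c_s=\frac1{\ell_A\omega_s^2}\ \text{ on }A,\qquad c_s=\pm\frac1{\ell_B\omega_s^2}\ \text{ on }B,\qquad c_s=0\ \text{ elsewhere}.$$

Then $\sum_sc_s^2\omega_s^2=(2+o(1))/\ell$.

Draw $\theta\sim\mathcal N(0,P)$. Independently, draw standard Gaussians $\xi_S$ that satisfy $\xi_{S^c}=-\xi_S$ and are independent across complementary pairs. The two random odd games are

$$u_\pm(S)=c_s\,\theta^Tx+\gamma^{-1}|c_s|\,\omega_s\,\xi_S,\qquad s=|S|.$$

We call the first term the signal and the second term the noise.

**The variances differ.** By Eqs. 1 and 3, the signal has Shapley vector $\bar c\,\theta$, where $\bar c=\sum_sc_s/(d-1)$. This coefficient is $2/(d-1)$ for $u_+$ and $0$ for $u_-$. The signal's residual has squared norm

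$$\frac1{d+1}\cdot\frac{|\theta|^2}{d-1}\sum_s(c_s-\bar c)^2\omega_s^2.$$

Here $|\theta|^2/(d-1)\to1$ in probability. For $u_-$, the sum is $(2+o(1))/\ell$. For $u_+$, it is $\frac23+o(1)$ by the triangle inequality, because $\bar c^{\,2}\sum_s\omega_s^2\to\frac23$.

The noise game $e$ satisfies

$$\mathbb E\|e\|^2=\frac{\sum_sc_s^2\omega_s^2}{\gamma^2(d+1)},\qquad \mathbb E|\phi(e)|^2=\frac2{\gamma^2}\sum_s\frac{c_s^2}{\binom ds}.$$

Since $\binom ds\ge d$ and $\omega_s^2\ge\frac12$, both are $O(1/(\gamma^2d\ell))$. By Markov's inequality, the residual of the noise is negligible in both cases. Thus $V(u_\pm)/V_\pm\to1$ in probability, where

$$V_+=\frac{2}{3(d+1)},\qquad V_-=\frac2{\ell(d+1)},\qquad \frac{V_+}{V_-}=\frac\ell3.\tag{5}$$

**The games are regular.** The calculations above give $\mathbb E|\phi(u_\pm)|^2\le CV_\pm$. The law of $u_\pm$ is invariant under permutations of the players, so Eq. 1 gives $\operatorname{Var}(\phi(u_\pm)^Tx)\le CV_\pm$ for every coalition. Hence $r(S)$ is a centered Gaussian with variance at most $4c_s^2\omega_s^2+CV_\pm$.

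In the integral in Eq. 4, the size $s$ has weight

$$\frac{(s+1)(d-s+1)}{(d+1)(d+2)(d+3)}\le\frac{4\omega_s^2}{d^2}.$$

The expectation of that integral is therefore at most

$$\frac C{d^2}\sum_s\omega_s^2\big(c_s^4\omega_s^4+V_\pm^2\big)\le\frac C{d^2\ell^3}+CV_\pm^2\le CV_\pm^2.$$

By Markov's inequality, each game is $\kappa_0$-regular with probability at least $0.99-o(1)$, for an absolute constant $\kappa_0$.

**The games are indistinguishable.** Fix the forecaster's random seed. We may assume that it evaluates exactly $m$ coalitions, with sizes in $A\cup B$ and from distinct complementary pairs, since all other evaluations are redundant. After division by a known scale, the answer to a query is

$$\gamma\,\theta^Tx/\omega_s+\xi_S,$$

except that the first term is negated for sizes in $B$ under $u_-$.

For a fixed query sequence, let $\Gamma_\pm\succeq I$ be the covariance matrices of the answers. Then $\Gamma_-=J\Gamma_+J$, where $J$ is diagonal with entries $1$ for queries in $A$ and $-1$ for queries in $B$.

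Suppose that $|S|=s\le R$ and $|S'|=s'\in B$. Then $|x^Tx'|=|z^Tx'|\le s$, so

$$\frac{|x^Tx'|}{\omega_s\omega_{s'}}\le\frac{s}{\sqrt{s/2}\,\sqrt{d/(2R)}}\le\frac{2R}{\sqrt d}.$$

Taking complements gives the same bound for every size in $A$. The matrix $\Delta=\Gamma_+-\Gamma_-$ thus has at most $m^2/2$ nonzero entries, each at most $4\gamma^2R/\sqrt d$ in absolute value.

Let $\Gamma_\pm=L_\pm L_\pm^T$ be the Cholesky factorizations. Since $L_-=JL_+J$, the two factors have the same diagonal, and $L_-^{-1}L_+=I+E$ with $E$ strictly lower triangular. Conjugation by $J$ shows that $\operatorname{Tr}(\Gamma_-^{-1}\Gamma_+)=\operatorname{Tr}(\Gamma_+^{-1}\Gamma_-)$. For every query sequence, it follows that

$$\|E\|_F^2=\operatorname{Tr}(\Gamma_-^{-1}\Gamma_+)-m=\tfrac12\operatorname{Tr}(\Gamma_-^{-1}\Delta\Gamma_+^{-1}\Delta)\le\tfrac12\|\Delta\|_F^2\le\frac{4m^2\gamma^4R^2}{d}.\tag{6}$$

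Now let the queries be adaptive. By the chain rule for densities, the answer vector $Y$ has the $\mathcal N(0,\Gamma_\pm)$ density, with $\Gamma_\pm$ evaluated at the queries that $Y$ induces. Under $u_+$, each entry $\varepsilon_i$ of $\varepsilon=L_+^{-1}Y$ is standard Gaussian given the earlier answers. The log-likelihood ratio is

$$\tfrac12\big(|\varepsilon+E\varepsilon|^2-|\varepsilon|^2\big)=\varepsilon^TE\varepsilon+\tfrac12|E\varepsilon|^2.$$

Row $i$ of $E$ depends only on the first $i$ queries, so $(E\varepsilon)_i$ is determined by the first $i-1$ answers. The first term on the right therefore has mean zero, and the KL divergence between the two laws of $Y$ is $\frac12\mathbb E|E\varepsilon|^2$.

For non-adaptive queries, $E$ is fixed, and Eq. 6 bounds the divergence by $2m^2\gamma^4R^2/d$. For adaptive queries, we use $|E\varepsilon|\le\|E\|_F|\varepsilon|$ and $\mathbb E|\varepsilon|^2=m$ to obtain $2m^3\gamma^4R^2/d$. In each case, the bound equals $2\gamma^4R^2/N=2/\gamma^2$. By Pinsker's inequality, the total variation distance tends to zero, and this remains true after averaging over the seed.

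**Conclusion.** Suppose that $K<(\frac13-\epsilon)\ln N$. By Eq. 5, comparing $\hat V$ with $(1-\epsilon)V_+$ identifies the sign with probability at least $0.99\cdot\frac23-o(1)$ under each law. This contradicts the vanishing total variation distance. ∎

## C ADDITIVE PART REMOVAL PROOF

**A splitting operator.** Let $\nu$ be the law of a coalition whose level has density $2(1-t)$. Then $\|u\|_\nu^2\le2\|u\|^2$, where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

Given $S$, draw $\alpha$ uniformly from $[0,1]$. Place each member of $S^c$ independently in $S'$ with probability $\alpha$, and otherwise in $S''$. If $S\sim\nu$, the three assignment probabilities are uniform on the simplex, so $(S,S',S'')$ is exchangeable. The operator $Qf(S)=\mathbb E[f(S')\mid S]$ is therefore self-adjoint on $L^2(\nu)$.

For any set $J$ of players,

$$Q\prod_{i\in J}z_i=\frac1{|J|+1}\prod_{i\in J}(1-z_i).$$

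So $Q$ preserves the polynomials of degree at most $k$ and acts on them as $(-1)^k/(k+1)$ modulo lower degrees. By self-adjointness, it equals this scalar on the space $\mathcal H_k$ of such polynomials that are orthogonal to all lower degrees.

The space $\mathcal H_1$ is spanned by the functions $z_i-\frac13$. Write the projection of $u$ onto it as

$$h(S)=a^Tz+c\big(\tfrac{|S|}d-\tfrac13\big),\qquad a\perp\mathbf 1,$$

and set $u^\circ=u-a^Tz$. The two terms of $h$ are orthogonal, and $\|a^Tz\|_\nu^2=|a|^2/6=\|a^Tz\|^2$. This gives $\|u^\circ\|\le(1+\sqrt2)\|u\|$. Adding an additive game to $u$ leaves $u^\circ$ unchanged, so $\|u^\circ\|^2\le6W$.

**Estimating $h$.** The operator $\frac13(-2Q)^j(2I-2Q)$ vanishes on $\mathcal H_0$, is the identity on $\mathcal H_1$, and has norm at most $(2/3)^j$ on each other $\mathcal H_k$.

Implement each factor $-2Q$ by replacing a term $u(S)$ with $-u(S')-u(S'')$. This gives an unbiased estimate from at most $3\cdot2^j$ evaluations, with absolute coefficients summing to at most $2^{j+1}$. If $S\sim\nu$, every evaluated coalition has law $\nu$. The average $\hat h$ of $n$ independent copies therefore satisfies

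$$\mathbb E_{S\sim\nu}\big[(\hat h-h)^2\big]\le\Big((4/9)^j+\frac{4^{j+1}}n\Big)\cdot2\|u\|^2.\tag{7}$$

Every replacement is exact for additive games. Hence $\hat h-h$ is unchanged when we add one to $u$, and $\|u\|^2$ may be replaced by $W$ in Eq. 7.

**Estimating $a^Tz$.** Suppose that $0<|S|\le d/2$. Choose a size uniformly among the integers in $[d/8,d/4]$, and let $T$ be a uniform subset of $S^c$ of that size. Since $h(T)+h(T^c)=c/3$,

$$a^Tz=h(T\cup S)-h(T)-\tfrac{3|S|}d\big(h(T)+h(T^c)\big).$$

We estimate the right side by substituting $\hat h$ for $h$.

If $S$ is uniform among coalitions of a given size, then each of $T$, $T\cup S$ and $T^c$ is uniform given its own size. That size is uniform on at least $d/16$ integers in $[0,7d/8]$. Under $\nu$, the size $s$ has probability $\frac{2(d+1-s)}{(d+1)(d+2)}$, so each of the three laws is at most $C\nu$. The mean squared error of our estimate is thus at most $C\big((4/9)^j+4^j/n\big)W$.

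For $|S|>d/2$, use the negative of the estimate for $S^c$. Define $\tilde u(S)$ as $u(S)$ minus the estimate of $a^Tz$, with $\tilde u(\emptyset)=\tilde u(D)=0$. Choosing $j=O(\ln(2/\eta))$ and $n=O(4^j/\eta^2)$ proves Lemma 5. ∎

## D INNER PRODUCT ESTIMATION PROOF

### D.1 The Non-Adaptive Estimator

Average $F\chi$ over $n$ draws at level $t$, average $F'\chi$ over $n$ independent draws at level $t'$, and take the inner product. This is unbiased. Both random vectors have second moment matrices $\preceq I$, so $|b|,|b'|\le1$ and the variance is at most $2/n+d/n^2$. Take $n=\lceil\sqrt d/\eta^2\rceil$.

### D.2 The Adaptive Estimator

Complementing coalitions replaces a level $t$ by $1-t$ and changes the sign of $b$. We may therefore assume that $t\le t'\le\frac12$. Set

$$k=\lceil(\tau\eta^2)^{-1/3}\rceil,\qquad q=\sqrt{\tau t'/t}\le1.$$

Then $k\ge\eta^{-4}$, $k\sqrt\tau\le2\eta$ and $kqt\le t'$. By the last inequality, some $t_0\in[0,1)$ satisfies $(1-qt)^k(1-t_0)=1-t'$. Also define

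$$\zeta=\frac{q\sqrt{t(1-t)}}{1-qt},\qquad \rho=\zeta\sqrt{\frac{1-t'}{t'}}\in\big[\tfrac12\sqrt\tau,\sqrt\tau\big].$$

**Selection.** Draw $S$ and $\tilde S$ independently at level $t$. Keep $S$ with probability $\frac12+\frac14\big(F(S)-F(\tilde S)\big)$, and otherwise keep $\tilde S$. Relative to level $t$, the kept coalition has density $1+g$, where

$$g(S)=\tfrac12\big(\mathbb E[F\mid S]-\mathbb E^t[F]\big),\qquad |g|\le1.$$

Repeat this independently to obtain $S_1,\dots,S_k$.

**Merging.** Retain each member of each $S_j$ independently with probability $q$. Let $Z$ be the union of the retained players and a fresh coalition at level $t_0$. Given $S_1,\dots,S_k$, draw $k$ independent copies $Z_l$ of $Z$, along with $k$ independent coalitions $\tilde Z_l$ at level $t'$. Return

$$X=\frac2{k\rho}\cdot\frac1k\sum_{l=1}^k\big(F'(Z_l)-F'(\tilde Z_l)\big).$$

The two stages make $4k$ calls in total.

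**Expanding the conditional mean.** Let $G=\mathbb E[F'(Z)\mid S_1,\dots,S_k]$, and let $\chi_{j,i}$ be the $i$th coordinate of $S_j$ normalized at level $t$. Given the $S_j$, the coordinates of $Z$ are independent, with

$$\Pr(i\notin Z\mid S_1,\dots,S_k)=(1-t')\prod_j(1-\zeta\chi_{j,i}).$$

Let $f_J=\mathbb E^{t'}\big[F'\prod_{i\in J}\chi_i\big]$ be the Fourier coefficients of $F'$ at level $t'$, so that $\sum_Jf_J^2\le1$. Then

$$G=\sum_Jf_J\prod_{i\in J}\left[\sqrt{\tfrac{1-t'}{t'}}\Big(1-\prod_j(1-\zeta\chi_{j,i})\Big)\right].$$

Expand this as $G=\sum_MG_M\,M$ over multilinear monomials $M$ in the $\chi_{j,i}$. These monomials are orthonormal when the $S_j$ are independent at level $t$. Each bracket has no constant term, so different sets $J$ produce different monomials. For $\lambda=1/(2k\rho^2)$, we obtain

$$\sum_M\lambda^{\deg M}G_M^2=\sum_Jf_J^2\Big[\tfrac{1-t'}{t'}\big((1+\lambda\zeta^2)^k-1\big)\Big]^{|J|}\le1.\tag{8}$$

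The inequality uses $k\lambda\zeta^2=\frac{t'}{2(1-t')}\le\frac12$ and $e^y-1\le2y$ on $[0,\frac12]$.

Group the monomials according to whether they involve none, one, or several of the coalitions $S_j$:

$$G=\mathbb E^{t'}[F']+\sum_{j=1}^kG_1(S_j)+G_2,\qquad G_1=\sum_{J\ne\emptyset}\rho^{|J|}f_J\prod_{i\in J}\chi_i.$$

**The main term.** Under the density $1+g$, the function $G_1$ has mean

$$\mathbb E^t[gG_1]=\tfrac\rho2\,b^Tb'+O(\rho^2)$$

and second moment at most $2\rho^2$. The $S_j$ are independent, so $\frac2{k\rho}\sum_jG_1(S_j)$ estimates $b^Tb'$ with root mean squared error $O(\rho+k^{-1/2})$.

**The remainder.** For a constant $h_0$ and a function $h_1$ with $\mathbb E^t[h_1]=0$,

$$\mathbb E^t\big[(1+g)(h_0+h_1)^2\big]\le\big(1+\tfrac1k\big)h_0^2+(k+2)\,\mathbb E^t[h_1^2].$$

An inequality between positive semidefinite forms is preserved by tensor powers. Let $n(M)\le\deg M$ be the number of coalitions involved in $M$. Since $(k+2)/\lambda\le6k^2\rho^2\le24\eta^2\le1$, Eq. 8 shows that under the selection law,

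$$\mathbb E[G_2^2]\le e\sum_{n(M)\ge2}(k+2)^{n(M)}G_M^2\le e\Big(\frac{k+2}\lambda\Big)^2\le Ck^4\rho^4.$$

The remainder thus contributes $O(k\rho)$ to the root mean squared error of $X$.

**Sampling noise.** Given the $S_j$, the variance of $X$ is at most $8/(k^3\rho^2)$. Altogether, the root mean squared error is at most

$$C\Big(\rho+\frac1{\sqrt k}+k\rho+\frac1{k^{3/2}\rho}\Big)\le C\eta.$$

This proves Lemma 6. ∎

## E THEOREM 4 PROOF

We apply Lemma 1 to $u^\circ$, which has the same $V$ and $W$ as $u$. We must estimate $\|u^\circ\|^2$, $|\phi(y_1)|^2$ and $|\phi(y_2)|^2$, where

$$y_1=\mu u^\circ,\qquad y_2=(1-\mu)u^\circ.$$

Both games satisfy $|y_i(S)|\le2|u^\circ(S)|$, and Lemmas 1 and 5 give $|\phi(y_i)|^2\le36V$.

Set $\eta=(\delta/(2\kappa\ln d))^{C_1}$ for a large absolute constant $C_1$, and let $L=\ln(d/\eta)$. We use cutoffs $\tau\in\{\eta^{10},\eta^{10}/d\}$. For each cutoff, let $\pi$ be the probability density $1/(\Lambda w)$ on $[\tau,1-\tau]$. Its normalizing constant satisfies $\Lambda\le20L$.

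**Fourth moments.** We have $u^\circ=r+a^Tz$ with $a\perp\mathbf 1$ and $|a|^2=6\|u^\circ-r\|^2\le CV$. Since $\mathbb E^t[(a^Tz)^4]\le|a|^4$, regularity gives

$$\int_0^1w\,\mathbb E^t[(u^\circ)^4]\,dt\le C\kappa V^2.\tag{9}$$

Under the assumption of part (d), the same bound holds without $w$.

**Step 1: estimating $\|u^\circ\|^2$.** Take $\tau=\eta^{10}/d$. Let $U$ be the average of $\Lambda w\,\tilde u(S)^2$ over $\lceil\Lambda\kappa/\eta^2\rceil$ independent draws of $t\sim\pi$ and $S$ at level $t$. Let $U^\circ$ be the same average with $u^\circ$ in place of $\tilde u$.

By Eq. 2, the omitted levels contribute at most $2\tau(d+1)\|u^\circ\|^2$ to $\|u^\circ\|^2$. By Eq. 9, $\operatorname{Var}(U^\circ)\le C\eta^2V^2$. By Lemma 5 and the triangle inequality, $\mathbb E\big(\sqrt U-\sqrt{U^\circ}\big)^2\le\eta^2W$. With probability at least $0.9$, it follows that

$$\big|U-\|u^\circ\|^2\big|\le C\eta V.$$

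We condition on this event. Because $V/K_d\le\|u^\circ\|^2\le6V$, it implies $V/(CL)\le U\le CV$. If $U=0$, we return $\hat V=0$.

**Step 2: truncating the levels.** Let $\phi_\tau(y)$ be the integral in Eq. 3 restricted to $[\tau,1-\tau]$. By Bessel's inequality, Cauchy–Schwarz and Eq. 2,

$$|\phi(y)-\phi_\tau(y)|^2\le2\tau\sum_s\omega_s^{-2}\,\mathbb E_s[y^2].$$

For $y_1$, the right side is at most $18\tau\|u^\circ\|^2$, and we take $\tau=\eta^{10}$. For $y_2$, it is at most $C\tau d\|u^\circ\|^2$, and we take $\tau=\eta^{10}/d$.

In part (d), Hölder's inequality and the unweighted form of Eq. 9 give instead

$$|\phi(y_2)-\phi_\tau(y_2)|\le(C\kappa V^2)^{1/4}\Big(2\int_0^\tau w^{-2/3}dt\Big)^{3/4}\le C(\kappa\tau)^{1/4}\sqrt V.$$

There we take $\tau=\eta^{10}$ for $y_2$ as well. In every case, the truncation error is at most $C\eta\sqrt V$.

**Step 3: clipping.** Fix $y\in\{y_1,y_2\}$, and define $\tilde y$ by substituting $\tilde u$ for $u^\circ$. Set $M=\eta^{-1/4}\sqrt U$. Let $F_t$ be $\sqrt w\,\tilde y/M$ clipped to $[-1,1]$, and let $b_t=\mathbb E^t[F_t\chi]$.

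Clipping to $[-M,M]$ is $1$-Lipschitz and moves a number $c$ by at most $c^2/M$. By Bessel's inequality, Lemma 5 and Eq. 9,

$$\begin{aligned}\big|\Lambda M\,\mathbb E_\pi[b_t]-\phi_\tau(y)\big|^2&\le\Lambda\int_\tau^{1-\tau}\mathbb E^t\big[(MF_t-\sqrt w\,y)^2\big]\frac{dt}w\\&\le C\Lambda\Big(\eta^2W+\frac{\kappa V^2}{M^2}\Big)\le C\kappa L^2\sqrt\eta\,V.\end{aligned}$$

**Step 4: estimating the norms.** Draw $\lceil\eta^{-2}\rceil$ independent pairs $(t,t')$ from $\pi\times\pi$. Apply Lemma 6 to $F_t$ and $F_{t'}$ for each pair, and average the results. Since $|b_t|\le1$, this estimates $|\mathbb E_\pi[b_t]|^2$ with root mean squared error at most $C\eta$.

Multiply the average by $\Lambda^2M^2\le CL^2\eta^{-1/2}V$. Together with Steps 2 and 3, this yields an estimate $N_i$ that satisfies, with probability at least $0.9$,

$$\big|N_i-|\phi(y_i)|^2\big|\le C\kappa L^2\eta^{1/4}V.$$

**Output.** Choose $C_1$ so that the errors in $U$, $N_1$ and $N_2$ are each at most $\delta V/(20K_d)\le\delta W/20$. With probability at least $0.7$, the quantities

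$$\tilde W=U-N_1/6,\qquad \tilde V=\tilde W+N_2/6$$

then estimate $W$ and $V$ with relative error at most $\delta/10$.

For parts (a), (b) and (d), return $\tilde V/(1-\delta/10)$, which lies in $[V,(1+\delta)V]$. For part (c), skip $N_2$ and return $K_d\tilde W/(1-\delta/10)$, which lies in $[V,(1+\delta)K_dV]$ by Lemma 1.

**Cost.** Each call to $\tilde u$ costs at most $(2/\eta)^C$ evaluations. Step 1 and the adaptive estimates with $\tau=\eta^{10}$ make polynomially many calls in $1/\eta$. This proves parts (c) and (d).

The adaptive estimate with $\tau=\eta^{10}/d$ makes at most $Cd^{1/3}\eta^{-6}$ calls, which proves part (a).

For part (b), use the non-adaptive estimator throughout, for a total of at most $C\sqrt d\,\eta^{-4}$ calls in Step 4. The threshold $M$ then affects only how the answers are processed, so every coalition can be chosen in advance. ∎
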